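# A CONSTANT LABEL IS A NEAR-OPTIMAL CURRICULUM FOR XOR IN A STYLIZED SHARED-ATTENTION TRANSFORMER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent theory explains implicit curricula with a model in which one softmax attention vector feeds several ReLU heads. An easy token-selection task locates the informative tokens, and XOR is then learned in training time $O(T/P)$, where $T$ is the context length and $P$ is the strength of a positional signal. We determine how far this time can be reduced by changing the auxiliary task. We keep the model, its initialization and its small-step SGD, with width roughly $d^2$ or more in dimension $d$, and extend the range of context lengths to $d(\log d)^{17/16}\le T\le d^{11/10}$. If labels are balanced and independent of the token noise, every curriculum needs time $\Omega(T/P^2)$, and $\Omega(T/P)$ in the original range. In contrast, an auxiliary head trained to output the constant label $+1$ lets SGD learn XOR in time $O(d\log(T/d))$, using XOR inputs alone. No adaptive curriculum on inputs of this form improves on that order. Among curricula whose labels are independent of the noise, the leading constant is also optimal in the limit of a small XOR share of the batch. The speedup comes from the distractor tokens, whose covariance amplifies the positional signal exponentially when the label has nonzero mean.

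## 1 INTRODUCTION

An easy task can help a network learn a hard one by building a representation that both need. Anonymous (2026), which we call the *source paper*, proves this for a shared-attention Transformer. Each input contains one or two informative tokens, marked by a vector $p$ of norm $P$, among Gaussian distractors with coordinate variance $\sigma^2\asymp1/d$. Training time means the learning rate times the number of iterations. SGD on a mixture of token selection and XOR learns XOR in time $O(T/P)$, while SGD on XOR alone stays at chance for that long.

This comparison leaves open whether token selection is a good choice of auxiliary task. It seems a natural one, since its label cannot be predicted without finding an informative token. We show that a task that requires finding nothing is much faster, and that no curriculum does substantially better.

Write $\Lambda=\sigma^2T$. All results hold under Assumption 3.1, which contains the parameter range of the source paper.

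- With an auxiliary head trained on a constant label, or on an independent coin of fixed bias, a fixed mixture learns XOR in time $O(\sigma^{-2}\log\Lambda)$ (Theorem 4.1). The source paper's budget is $\sigma^{-2}\Lambda/P$.
- Every curriculum needs time $\Omega(\sigma^{-2}\log\Lambda)$, even if it inspects the weights and changes tasks at every step. For labels independent of the noise, we identify the optimal leading constant (Theorem 4.2).
- If such labels are also balanced, time $\Omega(T/P^2)$ is necessary. In the source paper's range the bound is $\Omega(T/P)$, so its budget is optimal within this class (Theorem 4.3).

## 2 RELATED WORK

**Training Dynamics of Attention.** The closest work is the source paper. Besides its model, we use three of its ideas: separating the common Gaussian translation of the tokens (its Lemma C.5), expanding the XOR gradient by sign differences (Lemma H.3), and comparing the XOR head, direction by direction, with a linear flow whose mean output is explicit (Theorem H.1 and Lemma I.1). We prove the versions we need, so our theorems do not depend on its results.

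Oymak et al. (2023) study a trainable query with a context vector shared by the relevant tokens. Zucchet et al. (2025) derive, by linearization, a plateau nearly linear in $T$ for single-location regression. Their attention logits are free parameters, which excludes the effect studied here. Sagitova et al. (2026) show that attention heads first align with the mean signal, at fixed context length and with the informative token as the target.

Two ingredients of our mechanism are known. Softmax attention over a Gaussian population is affine in the query (see Castin et al., 2025), and two coupled layers leave a saddle exponentially fast (Saxe et al., 2014).

**Curricula and Uninformative Labels.** Abbe et al. (2023) prove an advantage of curricula for parities, and Kim et al. (2024) observe that task diversity shortens plateaus. Maennel et al. (2020) show that random labels align first-layer weights with the principal components of the data, which can speed up later training. In our setting fair random labels are provably slow, and the gain comes from the mean of the label. We are not aware of an earlier result that finds the optimal time over adaptive curricula in this model.

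## 3 PRELIMINARY

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The average over the rows of a head is $\langle b_j\rangle=m^{-1}\sum_jb_j$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The notation $\widetilde O$ hides fixed powers of $\log d$, and $d$ is always sufficiently large.

**Data model.** Fix orthogonal $p,\mu_1,\mu_2\in\mathbb R^d$ with $|p|=P$ and $|\mu_i|=1$. Put $e_p=p/P$ and $\Pi=I-e_pe_p^\top$. A *task* specifies a number $k\in\{1,2\}$ and a law for unit vectors $v_1,\dots,v_k\perp p$, called the *content*. With $p_i=p+v_i$, its tokens are
$$x_i=p_i+\xi_i\quad(i\le k),\qquad x_i=\xi_i\quad(k<i\le T).$$
The $\xi_i\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of the content. A task may replace $\xi_i$ by $\Pi\xi_i$ for $i\le k$. It also specifies a label $y\in\{\pm1\}$, with an arbitrary joint law with the input.

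A task is *semantic* if the pair (content, label) is independent of the noise. It is *balanced* if it is semantic and $\mathbb Ey=0$. Both tasks of the source paper are balanced:

- *Token selection* has $k=1$, $v_1=z\mu_c$ and $y=z$, for a uniform sign $z$ and an independent uniform $c\in\{1,2\}$.
- *XOR* has $k=2$, $v_i=z_i\mu_i$ and $y=z_1z_2$, for independent uniform signs. It uses projected noise on its two informative tokens.

**Network Model.** The pooled representation is
$$h=\sum_ix_ie^{q\cdot x_i}\Big/\sum_ie^{q\cdot x_i}.$$
There is a fixed number of heads. A head with rows $u_1,\dots,u_m$ outputs $F(h)=\langle\epsilon_j[u_j\cdot h]_+\rangle$, where the $\epsilon_j$ are fixed independent uniform signs. Initially $q=0$ and the rows are independent vectors $u_j^0\sim\mathcal N(0,I/d)$. This is the source model with rows multiplied by $\sqrt m$.

**Loss and training.** At each iteration, a *curriculum* assigns a task and a head to each of $B$ batch slots. The assignment may depend on the initialization and the entire past. Fresh examples are then drawn independently. With $a_y=y/(1+e^{yF(h)})$, each example contributes
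$$\frac\eta B\,a_y\epsilon_jh\,\mathbf 1_{u_j\cdot h>0}\ \text{ to }u_j,\qquad \frac\eta B\,a_y\frac{\partial h}{\partial q}\langle\epsilon_ju_j\mathbf 1_{u_j\cdot h>0}\rangle\ \text{ to }q,\tag{1}$$
using the rows of its assigned head. This is the source paper's simultaneous SGD on the logistic loss.

Let $\mathrm{err}(\tau)$ be the test error of the XOR head at iteration $\tau$. Let $\mathrm{err}^*(\tau)$ be the smallest XOR test error of any measurable function of $h$ at that iteration.

**Assumption 3.1** (Parameter conditions)**.**

1. **Noise variance.** $1/d\le\sigma^2\le2/d$.
2. **Sequence length.** $d(\log d)^{17/16}\le T\le d^{11/10}$.
3. **Position signal.** $(\log d)^{3/4}\le P^2\le2\log T$.
4. **Width.** $d^2P^{-7/2}\le m\le d^{10}$.
5. **Optimization.** $d^{-10}\le\eta\le d^{-3}$ and $B\le d^{10}$.

The source paper's assumptions imply these. They also require $T\le d(\log d)^{9/8}$, which gives $P^4\ge\Lambda$.

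## 4 MAIN RESULTS

In units of $\sigma^{-2}$, the critical time is
$$t_*=4\log\frac{\Lambda}{P^2}-(4-2\sqrt2)\max\Big\{0,\log\frac{\Lambda^{1/4}}P\Big\}.$$
It is always of order $\log\Lambda$. It equals $4\log(\Lambda/P^2)$ in the source paper's range. When $T=d^{1+a}$ with fixed $0<a\le1/10$, it equals $(3+1/\sqrt2+o(1))\log\Lambda$.

**Theorem 4.1** (An uninformative label suffices)**.** *Fix $\lambda\in(0,1)$ and $\delta\in(0,1]$, and let Assumption 3.1 hold with $\lambda B$ an integer. At every iteration, send $\lambda B$ XOR examples to one head. Send the remaining examples to a second head, with labels that are independent of the input and have mean $\delta$. The second head's inputs may be XOR inputs or token-selection inputs. With probability at least $1-d^{-10}$, there is an iteration $\tau$ such that*
$$\sigma^2\eta\tau\le\frac{t_*+C\log\log\Lambda}{(1-\lambda)\delta},\qquad\mathrm{err}(\tau)\le d^{-10}.$$
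*Here $C$ depends only on $\lambda$ and $\delta$.*

**Theorem 4.2** (Lower bounds for adaptive curricula)**.** *Under Assumption 3.1, for every curriculum, with probability at least $1-d^{-10}$,*
$$\mathrm{err}^*(\tau)\ge\frac12-\frac{CP}{\sqrt\Lambda}=\frac12-o(1)\tag{2}$$
*holds at all iterations satisfying*

*(a) $\sigma^2\eta\tau\le t_*-C\log\log\Lambda$, if all tasks are semantic;*

*(b) $\sigma^2\eta\tau\le\log(\Lambda/P^2)-C$, for arbitrary tasks.*

**Theorem 4.3** (Balanced curricula are slow)**.** *Under Assumption 3.1, for every curriculum of balanced tasks, with probability at least $1-d^{-10}$, (2) holds whenever $\eta\tau\le cT/P^2$. If $P^4\ge\Lambda$, it holds whenever $\eta\tau\le cT/P$.*

Take $\delta=1$, which is the constant label, and let $\lambda$ be a small constant. Theorems 4.1 and 4.2(a) then agree up to a factor arbitrarily close to one. By Theorem 4.2(b), labels that depend on the noise can gain at most a further factor of $4+o(1)$.

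In the source paper's range, the constant label needs time $O(d\log\log d)$, while every balanced curriculum needs $\Omega(T/P)=\Omega(d(\log d)^{9/16})$. At $T=d^{11/10}$ the gap is at least $d^{1/10-o(1)}$.

The source paper reads the failure of XOR-only training as evidence that token-selection data are needed within its budget. That failure is consistent with Theorem 4.1, but the data turn out to be dispensable. A second head and unlabeled XOR inputs are enough.

## 5 THEORETICAL ANALYSIS

This section outlines the argument, with time measured by $t=\sigma^2\eta\tau$. Complete proofs are in Appendices A–E.

### 5.1 Distractors as an amplifier

Softmax tilts the distractors and shifts their mean by $\sigma^2q$. With $\nu=\Lambda^{-1/2}$ and a standard Gaussian vector $g$,
$$h/\sigma^2\approx M+\nu g,\qquad M=q+\Lambda^{-1}\sum_{i\le k}e^{q\cdot p_i}p_i.\tag{3}$$
The term $q$ is the same for every example, so it cancels to first order against a balanced label. A constant label rewards it, because the head has no bias parameter and uses this term as one.

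Let $q_p=e_p\cdot q$, and let $c$ be the signed displacement of an auxiliary row along $e_p$. Initially each gate is open half the time, and
$$\dot c\approx\tfrac14(q_p+kP/\Lambda),\qquad\dot q_p\approx\tfrac14c.$$
The informative tokens supply a seed of size $P/\Lambda$, which grows at rate $1/4$.

Once $q_pc\gg\nu$, rows with positive readout sign are almost always active and the others are almost always inactive. The equations become $\dot c\approx q_p/2$ and $\dot q_p\approx c/4$, with rate $1/\sqrt8$. Attention starts to favor the informative tokens at $q_p\approx1/P$. With $r_*=\min\{1/P,\Lambda^{-1/4}\}$, the two phases together last
$$4\log(r_*\Lambda/P)+\sqrt8\,\log\big(1/(Pr_*)\big)=t_*.\tag{4}$$

### 5.2 Tracking the XOR head

The instability also amplifies errors. Because it runs only for logarithmic time, the query stays within $d^{-1/5}$ of the position axis (Appendix D). Meanwhile the XOR rows follow a common linear flow that creates the feature $(\mu_1\cdot h)(\mu_2\cdot h)$. When this feature reaches unit strength, the signal-to-noise ratio is at least a constant multiple of $P^2$, which suffices for classification (Appendix E).

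### 5.3 The obstruction for other curricula

While $|q|\le2/P$, the pooled vector carries almost no information about XOR. Two Lyapunov functions show that no semantic curriculum exceeds the rates $1/4$ and $1/\sqrt8$ in the two phases. For balanced labels, $|q|^2$ grows at speed only $O(1/\Lambda)$ (Appendix C).

## 6 CONCLUSION AND LIMITATIONS

In the source paper's range, token selection is optimal up to constants among balanced auxiliary tasks. A constant label is faster by an unbounded factor and is near-optimal among all the curricula we consider.

The mechanism uses centered distractors and heads without biases. The lower bounds concern SGD at small learning rates, and are not sample-complexity bounds for other algorithms. As in the source paper, small error is proved at one iteration, and we do not analyze later training. The exponent $11/10$ comes from our error estimates and has not been optimized. The results are asymptotic, and we report no experiments.

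## REFERENCES

E. Abbe, E. Cornacchia, and A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*, 2023.

Anonymous. A theoretical analysis on the emergence of implicit curriculum in Transformers. Submission to ICLR 2027, 2026.

V. Castin, P. Ablin, J. A. Carrillo, and G. Peyré. A unified perspective on the dynamics of deep Transformers. Preprint, 2025.

J. Kim et al. Task diversity shortens the ICL plateau. arXiv:2410.05448, 2024.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

H. Maennel et al. What do neural networks learn when trained with random labels? *NeurIPS*, 2020.

S. Oymak, A. S. Rawat, M. Soltanolkotabi, and C. Thrampoulidis. On the role of attention in prompt-tuning. *ICML*, 2023.

M. Sagitova, O. Duranthon, and L. Zdeborová. Specialization of softmax attention heads: insights from the high-dimensional single-location model. arXiv:2603.03993, 2026.

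A. Saxe, J. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

N. Zucchet, F. D'Angelo, A. Lampinen, and S. Chan. The emergence of sparse attention: impact of data distribution and benefits of repetition. *NeurIPS*, 2025.

## A NOTATION AND INITIALIZATION

Put $L=\log d$, $\ell=\log\Lambda$, $\nu=\Lambda^{-1/2}$ and $\zeta=\sqrt{\Lambda/d}$. Assumption 3.1 gives
$$\Lambda\le2d^{1/10},\quad\zeta\le2d^{-9/20},\quad P\nu\le2\Lambda^{-1/34},\quad\log L\le\ell\le L,\quad t_*\le4\ell.$$
In particular, $\widetilde O(\zeta)=o(1/\Lambda)$ and $P\nu=o(\ell^{-2})$.

A bound holds *typically* if, for every fixed $D$, it holds with probability at least $1-d^{-D}$, with constants depending on $D$. Polynomially many such bounds hold together. The quantities we average have moments bounded by powers of $d$, so atypical events contribute negligibly to expectations, by Cauchy–Schwarz. We bound the norm of an expected vector by bounding its projection on each fixed unit vector. Differential inequalities hold almost everywhere.

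We use the Bernstein and Azuma inequalities, Gaussian concentration for Lipschitz functions, and two further standard facts.

- A standard Gaussian $N\times d$ matrix has norm at most $\sqrt N+\sqrt d+u$ with probability at least $1-e^{-u^2/2}$.
- For independent uniform signs $r_j$, 1-Lipschitz functions $\psi_j$ vanishing at zero, and $t$ in a bounded set, $\mathbb E\sup_t|\sum r_j\psi_j(t_j)|\le2\,\mathbb E\sup_t|\sum r_jt_j|$ (Ledoux and Talagrand, 1991, Theorem 4.12).

Define
$$\iota_j=|u_j^0\cdot e_p|+|u_j^0\cdot\mu_1|+|u_j^0\cdot\mu_2|+\big||\Pi u_j^0|-1\big|+d^{-1/2}.$$
The variables $d\iota_j^2$ are uniformly subexponential. Hence every head typically satisfies
$$\max_j\iota_j\le C\sqrt{L/d},\qquad\langle\iota_j^2\rangle\le C/d,\qquad|\langle\epsilon_j\rangle|\le C\sqrt{L/m}.\tag{5}$$
Since $m\ge d$, the matrix bound gives, for all vectors $v$ and scalars $b_j$,
$$\langle(u_j^0\cdot v)^2\rangle\le C|v|^2/d,\qquad|\langle b_ju_j^0\rangle|\le Cd^{-1/2}\langle b_j^2\rangle^{1/2}.\tag{6}$$

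**Lemma A.1** (Random features)**.** *Fix $v$ with $|v|\le2\sqrt d$, and $1\le R\le\sqrt d$. Typically, for all $v_+,v_-$ within distance $R$ of $v$,*
$$\Big|\langle\epsilon_j[u_j^0\cdot v_{\epsilon_j}]_+\rangle-\frac{|v_+|-|v_-|}{2\sqrt{2\pi d}}\Big|\le\frac{C(R+\sqrt L)}{\sqrt m}.$$

*Proof.* Condition on the signs. For either sign class $\mathcal J$, consider
$$\sup_{|w|\le R}\Big|\frac1m\sum_{j\in\mathcal J}\Big([u_j^0\cdot(v+w)]_+-\frac{|v+w|}{\sqrt{2\pi d}}\Big)\Big|.$$
Symmetrization and contraction, with $\psi_j(t)=[u_j^0\cdot v+t]_+-[u_j^0\cdot v]_+$, bound its mean by $C(|v|/\sqrt d+R)/\sqrt m$. It is a $3/\sqrt m$-Lipschitz function of the standard Gaussian array $(\sqrt d\,u_j^0)_j$, so it typically exceeds its mean by at most $C\sqrt{L/m}$. Finally, $|\mathcal J|/m=1/2+O(\sqrt{L/m})$. ∎

Taking $v=0$ and $R=1$ shows that the initial output satisfies
$$|F^0(w)|\le C\sqrt{L/m}\,|w|\quad\text{for all }w.\tag{7}$$
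We work on the event that (5)–(7) hold.

## B REDUCTION OF SGD TO A DIFFERENTIAL SYSTEM

Call $q$ *regular* if $|q|\le L^2$ and $e^{q\cdot p_i}\le\Lambda L^6$ for every content in use. A state is regular if, in addition, all rows satisfy $1/2\le|u_j|\le L^3$.

Put $H=h/\sigma^2$ and $g=\sum_i\xi_i/(\sigma\sqrt T)$. Let $H'$ and $M'$ be the Jacobians in $q$ of $H$ and of the vector $M$ in (3). Thus
$$M'=I+\Lambda^{-1}\sum_{i\le k}e^{q\cdot p_i}p_ip_i^\top.$$

**Lemma B.1** (Pool expansion)**.** *For regular $q$ and fixed unit vectors $u,v$, typically*
$$u\cdot H=u\cdot(M+\nu g)+\widetilde O(\sigma),\qquad v^\top H'u=v^\top M'u+\widetilde O(\sigma).$$
*Also, typically $\|H'\|=\widetilde O(1)$ along the whole segment between two fixed regular queries.*

*Proof.* Typically, every noise projection on $q,u,v,e_p$ is $\widetilde O(\sigma)$. Since $e^{q\cdot p_i}/T=\widetilde O(\sigma^2)$, we have $Z:=T^{-1}\sum_ie^{q\cdot x_i}=1+\widetilde O(\sigma)$. Expanding the distractor exponentials gives
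$$Z\,u\cdot H=\frac1\Lambda\sum_{i\le T}\big(1+q\cdot\xi_i+\widetilde O(\sigma^2)\big)u\cdot\xi_i+\frac1\Lambda\sum_{i\le k}e^{q\cdot p_i}u\cdot p_i+\widetilde O(\sigma).$$
The three parts of the first sum are $\nu\,u\cdot g$, then $u\cdot q+\widetilde O(T^{-1/2})$ by Bernstein, and then $\widetilde O(\sigma)$. This proves the first claim.

Next,
$$H'=(\Lambda Z)^{-1}\sum_ie^{q\cdot x_i}x_ix_i^\top-\sigma^2HH^\top.$$
In $v^\top H'u$, the distractors contribute $u\cdot v+\widetilde O(\sigma)$. The informative tokens contribute $v^\top(M'-I)u+\widetilde O(\sigma)$, and the last term is $\widetilde O(\sigma^2)$.

The bounds on the logits extend to a segment by convexity. The matrix $H'$ is positive semidefinite and is dominated by its first term. Since $T\ge d$, typically $\|\sum_i\xi_i\xi_i^\top\|\le C\Lambda$ and $\max_i|\xi_i|\le C$. This gives the last claim. ∎

The *drift* is the conditional mean of one SGD step divided by $\Delta=\sigma^2\eta$. For a given head, let $\bar{\mathbb E}$ denote $B^{-1}$ times the sum of the expectations over its slots. The masses of these averages sum to one over the heads.

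**Lemma B.2** (Drift)**.** *At a regular state, replacing $(a_y,H,H')$ by $(y/2,M+\nu g,M')$ changes the drift of $q$ and of each row by $\widetilde O(\zeta)$. For semantic tasks, with $\alpha_j=u_j\cdot M/(\nu|u_j|)$, the drifts are*
$$\dot u_j=\frac{\epsilon_j}2\bar{\mathbb E}\,y\Big[M\Phi(\alpha_j)+\nu\varphi(\alpha_j)\frac{u_j}{|u_j|}\Big]+\widetilde O(\zeta),\qquad\dot q=\frac12\sum_{\rm heads}\bar{\mathbb E}\,yM'\langle\epsilon_j\Phi(\alpha_j)u_j\rangle+\widetilde O(\zeta).\tag{8}$$

*Proof.* By Lemma B.1, typically $F(h)=\widetilde O(\sigma^2)$, so $a_y=y/2+\widetilde O(\sigma^2)$. On the typical event, the replacement changes the gate of row $j$ only if $|u_j\cdot(M+\nu g)|\le\widetilde O(\sigma)|u_j|$. Since $g$ is independent of the content, this has probability $\widetilde O(\sigma/\nu)=\widetilde O(\zeta)$. All other scalar factors in (1), after division by $\sigma^2$, are $\widetilde O(1)$ and change by $\widetilde O(\sigma)$. For semantic tasks, $g$ is independent of the content and label jointly, and integrating over it gives (8). ∎

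Let $\Theta_n$ be the SGD state. Let $\Theta(t)$ be the continuous path starting at $\Theta_0$ whose velocity on $(n\Delta,(n+1)\Delta)$ is the drift at step $n$.

**Lemma B.3** (Batch noise)**.** *Typically, the following holds for all $t\le\Lambda$, with $n=\lfloor t/\Delta\rfloor$. If $\Theta_0,\dots,\Theta_n$ are regular, then the query and each row of $\Theta(t)$ are within $\widetilde O(\zeta/d)$ of those of $\Theta_n$ and $\Theta_{n+1}$.*

*Proof.* Stop at the first irregular iterate. By Lemma B.1, each coordinate of each step is typically $\widetilde O(\Delta)$. Truncate at this level, which changes the conditional means negligibly. Azuma's inequality bounds all partial sums of the centered steps by $\widetilde O(\sqrt{\Delta\Lambda})$ in each coordinate. The Euclidean error is therefore $\widetilde O(\sqrt{\eta\Lambda})\le\widetilde O(\zeta/d)$. A single step is smaller than this. ∎

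Below we confine $\Theta(t)$ to regions whose $\widetilde O(\zeta/d)$-neighborhoods are regular. By induction, the iterates are then regular too. The explicit terms in (8) are $\widetilde O(1/\nu)$-Lipschitz in the state, so (8) holds along $\Theta(t)$. From now on, $q$ and $u_j$ refer to this path unless we specify an iterate.

The second term of $\dot u_j$ has the form $\kappa_ju_j$ with $|\kappa_j|\le\nu$. Put
$$\rho_j=\exp\int_0^t\kappa_j,\qquad w_j=u_j-\rho_ju_j^0.$$
For $t=O(\ell)$ we have $\rho_j=1+o(1)$, and (6) turns (8) into
$$\dot w_j=\frac{\epsilon_j}2\bar{\mathbb E}\,yM\Phi(\alpha_j)+\kappa_jw_j+\widetilde O(\zeta),\qquad\dot q=\frac12\sum_{\rm heads}\bar{\mathbb E}\,yM'\langle\epsilon_j\Phi(\alpha_j)w_j\rangle+\widetilde O(\zeta).\tag{9}$$

## C PROOFS OF THE LOWER BOUNDS

### C.1 Label indistinguishability

**Lemma C.1.** *If $|q|\le2/P$, every measurable function of $h$ has XOR error at least $1/2-CP\nu$.*

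*Proof.* Write the mean of the $T-2$ distractors as $\varsigma G$, where $\varsigma=\sigma/\sqrt{T-2}$. The standard Gaussian $G$ is independent of $x_1,x_2$, the signs and the centered distractors. Condition on these other variables. Typically $|x_1|,|x_2|\le2P$, and the centered distractors have norm $O(1)$.

Let $h_0$ be the softmax pool of the centered distractors, and let $\bar x$ be the softmax pool of $x_1,x_2$. Let $\theta(G)$ be the total attention weight on $x_1,x_2$. Exactly,
$$h=h_0+\varsigma\big(G+U(G)\big),\qquad U(G)=\theta(G)\Big(\frac{\bar x-h_0}\varsigma-G\Big).$$
On the ball $|G|\le2\sqrt d$, all logits are $O(1)$. Hence $\theta\le C/T$ and $|\nabla\theta|\le\varsigma|q|\theta$, which gives
$$|U|\le CP\nu,\qquad\|DU\|_F\le C\sqrt d/T\le C\nu.$$
Compose $U$ with the projection onto this ball. These bounds then hold almost everywhere, and $h$ changes only with probability $e^{-cd}$.

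The map $G\mapsto G+U(G)$ is now a bi-Lipschitz bijection. By change of variables and Gaussian integration by parts, the relative entropy of the law of $G+U(G)$ with respect to that of $G$ is
$$\mathbb E\big[\tfrac12|U|^2+\operatorname{tr}DU-\log\det(I+DU)\big]\le\mathbb E\big[\tfrac12|U|^2+\|DU\|_F^2\big]\le CP^2\nu^2.$$
The first inequality follows from the power series of $\log\det$, since $\|DU\|\le1/2$.

By Pinsker's inequality, the law of $h$ given the signs is within $CP\nu$ in total variation of the law of $h_0+\varsigma G$. The latter does not depend on the signs, and the XOR label is balanced. ∎

By Lemma B.3, it remains to show that $|q(t)|\le1/P$ on the stated time intervals. In that ball,
$$|M-q|\le CP/\Lambda,\qquad\|M'-I\|\le CP^2/\Lambda,\qquad|M'q-M|\le CP/\Lambda.\tag{10}$$

### C.2 Proof of Theorem 4.2

**(a)** Let $W_2$ and $W_\infty$ be the maxima over heads of $\langle|w_j|^2\rangle^{1/2}$ and $\max_j|w_j|$. Work until $|q|=1/P$, $W_\infty=1/4$ or $t=t_*$. Until then, all row norms lie in $[2/3,4/3]$.

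*First phase.* Put $V=|q|+W_2+P/\Lambda$. By (6) and (10), $\langle\alpha_j^2\rangle^{1/2}\le CV^2/\nu$. Since $r_*^2\le\nu$, as long as $V\le r_*/\ell$ we have $\langle\Phi(\alpha_j)^2\rangle^{1/2}\le1/2+C\ell^{-2}$. Then (9) gives
$$\dot V\le(\tfrac14+C\ell^{-2})V+CP/\Lambda,\qquad\text{so}\qquad V\le C(P/\Lambda)e^{t/4}.\tag{11}$$
For a large constant $C_1$, it follows that $V<r_*/\ell$ up to the time
$$t_1=4\log\frac{r_*\Lambda}{P\ell}-C_1.$$
Integrating the row equation with (11) also gives $W_\infty\le Cr_*/\ell$ up to $t_1$. If $r_*=1/P$, then $t_1=t_*-O(\log\ell)$ and we are done.

*Second phase.* Otherwise $r_*=\sqrt\nu$. The function $\alpha\Phi(\alpha)-[\alpha]_+$ is bounded, and $P/\Lambda\le\nu$. Thus (10) gives
$$\Phi(\alpha_j)\,u_j\cdot M'q=[u_j\cdot q]_++O(\nu).$$
The two sign classes contribute with opposite signs to $\langle\epsilon_j[u_j\cdot q]_+\rangle$. By (5) and (6), its absolute value is therefore at most $(1/2+C/\ell)W_\infty|q|+Cd^{-1/2}$. Equations (8) and (9) yield
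$$q\cdot\dot q\le(\tfrac14+C/\ell)W_\infty|q|+C\nu,\qquad\dot W_\infty\le\tfrac12|q|+C\nu.$$
Put $R=(|q|^2+\nu\ell)^{1/2}$ and $V_2=\sqrt2R+W_\infty$. Since $\nu\le\nu/R\le R/\ell$,
$$\dot V_2\le(1/\sqrt8+C/\ell)V_2,\qquad V_2(t_1)\le Cr_*\sqrt\ell.$$
So neither $|q|=1/P$ nor $W_\infty=1/4$ can occur before $t_1+\sqrt8\log(1/(Pr_*))-O(\log\ell)$. By (4), this time is $t_*-O(\log\ell)$.

**(b)** Put $V=|q|+\max|u_j-u_j^0|$, with the maximum over all heads and rows, and work until $V=1/P$. The first statement of Lemma B.2, with (6) and (10), gives
$$|\dot u_j|\le\tfrac12|q|+C\nu,\qquad|\dot q|\le(\tfrac12+C/\ell)\max|u_j-u_j^0|+C\nu.$$
Hence $V\le C\nu e^{t/2}$ for $t\le\ell$. This is below $1/P$ for $t\le\log(\Lambda/P^2)-C$. ∎

### C.3 Proof of Theorem 4.3

Work until $|q|=1/P$ or a row norm leaves $(2/3,2)$. For each task, a superscript $\circ$ denotes a quantity with every $p_i$ replaced by $p$. Such quantities do not depend on the example. Since $\mathbb Ey=0$, we may subtract them inside each expectation in (8). With $N=M'q-M$,
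$$|M-M^\circ|+|N-N^\circ|\le C/\Lambda,\qquad\|M'-M'^\circ\|\le CP/\Lambda,\qquad|\alpha_j-\alpha_j^\circ|\le C\nu.$$

The radial component of the bracket in (8) is $\nu\psi(\alpha_j)$, where $\psi(\alpha)=\alpha\Phi(\alpha)+\varphi(\alpha)$ is 1-Lipschitz. Row norms therefore change at speed $O(1/\Lambda)$, and they stay in range for $t\le c\Lambda$.

Next,
$$\Phi(\alpha_j)\,u_j\cdot M'q=\nu|u_j|\alpha_j\Phi(\alpha_j)+\Phi(\alpha_j)\,u_j\cdot N.$$
This differs from its $\circ$ version by $O(\nu^2+1/\Lambda+\nu P/\Lambda)=O(1/\Lambda)$. Thus $q\cdot\dot q\le C/\Lambda$ and $|q|^2\le Ct/\Lambda$. We obtain $|q|<1/P$ for $t\le c\Lambda/P^2$, which is the first claim.

For the second claim, let $W$ be the maximum over heads of $\langle|u_j-u_j^0|^2\rangle^{1/2}$, and work until $|q|+W=1/P$. Then $|M^\circ|+\nu\le C/P$. By (6),
$$\langle(\alpha_j-\alpha_j^\circ)^2\rangle^{1/2}\le C\nu/P,\qquad|\langle b_ju_j\rangle|\le(C/P)\langle b_j^2\rangle^{1/2}.$$
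Substituting in (8), after subtracting the $\circ$ terms, gives
$$\dot W+|\dot q|\le C/\Lambda+C\nu/P^2.$$
If $P^4\ge\Lambda$, the right side is $O(1/\Lambda)$. Hence $|q|+W<1/P$ for $t\le c\Lambda/P$. ∎

## D ATTENTION AMPLIFICATION UNDER AN UNINFORMATIVE LABEL

We now turn to Theorem 4.1. Multiply time by $(1-\lambda)\delta$ and put $\lambda'=\lambda/((1-\lambda)\delta)$. For the auxiliary head, $\bar{\mathbb E}\,y(\cdot)$ in (9) becomes the plain expectation over its content. In this appendix, $k$, $u_j$ and $w_j$ refer to that head. Define
$$q_p=e_p\cdot q,\qquad s=e^{Pq_p}/\Lambda,\qquad K=s/\nu,\qquad b=q_p+kPs,\qquad\bar q=q_p+\frac P{2\Lambda},$$
$$c_j=\epsilon_je_p\cdot w_j,\qquad Q=|\Pi q|,\qquad Y=\max_j|\Pi w_j|,\qquad A(t)=\frac{\lambda'\varphi(0)}2\int_0^tsK.$$
Here $K$ is the signal-to-noise ratio of the pool, and $A$ is the analogue of the source paper's learning clock.

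Put $\omega=d^{-1/5}$. Let $\hat t$ be the first time at which one of the following occurs:

- **(S1)** $A=1$.
- **(S2)** $s=L^5$, or $\max_j|c_j|=L^2$, or $q_p=-P/(4\Lambda)$.
- **(S3)** $Q+Y=\omega$.
- **(S4)** $t=t_*+C_2\log\ell$, for a large constant $C_2$.
- **(S5)** Some XOR row is at distance $L/\sqrt d$ from its initial value.

**Proposition D.1.** *None of (S2)–(S4) occurs at $\hat t$. If (S1) occurs, then $K(\hat t)\ge cP^2$.*

*Proof.* Up to $\hat t$ the state is regular with room to spare, and
$$q_p\le\frac{6\ell}P,\qquad s\ge\frac1{2\Lambda},\qquad b\ge\bar q\ge\frac P{4\Lambda},\qquad b\ge\frac{Ps}2,\qquad|\Pi u_j|=1+o(1),\qquad|u_j|\le2+|c_j|.\tag{12}$$
By (6) and (S5), the XOR head contributes only $\widetilde O(\zeta)$ to $\dot q$.

**Step 1: the axial equations.** Let $\bar v=\sum_{i\le k}v_i$, which has mean zero. We have
$$e_p\cdot M=b(1+O(Q)),\qquad\Pi M=\Pi q+s\sum_ie^{q\cdot v_i}v_i=\Pi q+s\bar v+O(sQ).$$
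Also $u_j\cdot e_p=\epsilon_jc_j+\widetilde O(d^{-1/2})$ and $u_j\cdot v_i=O(Y)+\widetilde O(d^{-1/2})$. Hence
$$\alpha_j=\bar\alpha_j+\widetilde O(\omega/\nu),\qquad\bar\alpha_j:=\frac{\epsilon_jc_jb}{\nu|u_j|}.$$
Put $\chi=d^{-1/8}$, so that $\widetilde O(\omega/\nu)\le\chi\le d^{-1/50}/\Lambda$. Projecting (9) on $e_p$ gives
$$\dot c_j=\tfrac12b\,\Phi(\bar\alpha_j)+\kappa_jc_j+O(\chi),\qquad\dot q_p=\tfrac12(1+kP^2s)\langle c_j\Phi(\bar\alpha_j)\rangle+O(\chi).\tag{13}$$
Near $c_j=0$ the first derivative is positive, so $c_j\ge0$ throughout. It follows that $q_p\ge-C\chi\ell>-P/(4\Lambda)$.

Let $\mathcal I=\int_0^tb$, $c_{\max}=\max_jc_j$ and $c_+=\min_{\epsilon_j=1}c_j$. Rows with $\epsilon_j=1$ have $\Phi(\bar\alpha_j)\ge1/2$. Thus (13) gives
$$\mathcal I/5\le c_+\le c_{\max}\le\mathcal I,\qquad\tfrac1{50}(1+P^2s)\mathcal I-C\chi\le\dot q_p\le(1+P^2s)\mathcal I+C\chi.\tag{14}$$
Since $s\le\nu+sK$ and $A\le1$, we have $\int s\le C$. Therefore $\mathcal I\le C(\ell^2/P+P)=o(L^2)$.

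When $s\ge1$, (14) gives $\dot s=Ps\dot q_p\le CL^4s^2\le CL^4\dot A$. Hence $s\le CL^4$, and (S2) is excluded. Integrating the lower bound on $\dot q_p$ and using (12) also gives
$$\int_0^{\hat t}Ps\,c_{\max}\le C\ell/P^2=o(L).\tag{15}$$

**Step 2: motion off the axis.** The number
$$\tilde\alpha_j=\frac{(u_j\cdot e_p)b+u_j\cdot\Pi q}{\nu|u_j|}$$
does not depend on the content. Both $\alpha_j$ and $\tilde\alpha_j$ equal $\bar\alpha_j+o(1)$, and their difference is $O(|\bar\alpha_j|Q+KY)+\widetilde O(\zeta)$. Since $\mathbb E\bar v=0$ and $\varphi(\alpha)\le C/(1+|\alpha|)$,
$$D_j:=|\mathbb E\,\bar v\,\Phi(\alpha_j)|\le CQ+\frac{CKY}{1+|\bar\alpha_j|}+\widetilde O(\zeta).$$
Furthermore, $\Pi M'w_j=\Pi w_j+\epsilon_jPsc_j\bar v+O(Psc_jQ+sY)$. Applying $\Pi$ to (9) gives
$$\dot Y\le\tfrac12Q+Cs\max_j(Q+D_j)+\nu Y+\widetilde O(\zeta),$$
$$\dot Q\le\tfrac12Y+C\max_jPsc_j(Q+D_j)+CsY+\widetilde O(\zeta).$$
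By (12), $Pc_jK\le2(2+c_j)|\bar\alpha_j|$. Consequently
$$\frac d{dt}(Q+Y)\le\Big[\tfrac12+C(\nu+s+sK+Ps\,c_{\max})\Big](Q+Y)+\widetilde O(\zeta).$$
By (15), the bracket integrates to at most $2\ell+o(L)$. Gronwall's inequality gives $Q+Y\le\Lambda^2\zeta d^{o(1)}\le d^{-1/4+o(1)}$. This excludes (S3).

**Step 3: the growth rates.** We use the following comparison. Suppose that $f,\bar q\ge0$ satisfy
$$\dot f\ge a\bar q-C\ell^{-2}(f+\bar q),\qquad\dot{\bar q}\ge a'f-C\ell^{-2}(f+\bar q)$$
on an interval $[t_0,t]$ of length between $1$ and $O(\ell)$, with fixed $a,a'>0$. The corresponding linear system has positive off-diagonal entries, so it preserves order. Comparing with its solution started from $(0,\bar q(t_0))$ gives
$$\min\{f(t),\bar q(t)\}\ge c\,\bar q(t_0)\,e^{\sqrt{aa'}\,(t-t_0)}.\tag{16}$$

Suppose that (S4) occurs. While $V=\bar q+c_{\max}\le r_*/\ell$, we have $s\le e/\Lambda$, $b\le\bar q+CP/\Lambda$ and $|\bar\alpha_j|\le C\ell^{-2}$. Thus $V$ obeys (11), and this regime lasts until $t_1$, for a large enough $C_1$. On $[0,t_1]$, apply (16) with $f=\min_jc_j$ and $a=a'=1/4$. It gives $\bar q(t_1)\ge cr_*/\ell$.

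At all times, (16) applies with $f=c_+$, $a=1/4$ and $a'=1/9$. Hence there is $t_2=t_1+O(\log\ell)$ such that
$$\min\{c_+,\bar q\}\ge\ell^2r_*\qquad\text{on }[t_2,\hat t].$$
If $r_*=1/P$, this contradicts $q_p\le6\ell/P$.

Otherwise $r_*=\sqrt\nu$, and after $t_2$ every row with $\epsilon_j=1$ has $\bar\alpha_j\ge\ell^4/3$. Now (16) applies with $f=c_+$, $a=1/2$ and $a'=1/4$. It gives $\bar q\ge c\ell^2/P$ at the time
$$t_2+1+\sqrt8\log(1/(Pr_*))=t_*+O(\log\ell).$$
The implied constant does not depend on $C_2$. For large $C_2$ this again contradicts (12), so (S4) is excluded.

**Step 4: the final signal-to-noise ratio.** Suppose that (S1) occurs. As long as $Pq_p\le1$, we have $A\le C\nu^3\ell=o(1)$. So $Pq_p$ first reaches $1$ at some $t_3<\hat t$, with $A(t_3)=o(1)$.

On $[0,t_3]$, (14) and $\bar q\le b=\dot{\mathcal I}$ give $\frac d{dt}\bar q^2\le4\mathcal I\dot{\mathcal I}+C\chi$. Since $\bar q(0)=o(1/P)$ and $\bar q(t_3)\ge1/P$, we get $\mathcal I(t_3)\ge1/(2P)$.

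After $t_3$, (14) therefore gives $\dot q_p\ge cPs$. Hence $\dot K=PK\dot q_p\ge cP^2\dot A$, and integration gives $K(\hat t)\ge cP^2$. ∎

## E THE XOR HEAD AND THE PROOF OF THE UPPER BOUND

In this appendix the $u_j$ are the XOR rows. Put $J=\mu_1\mu_2^\top+\mu_2\mu_1^\top$ and $\bar\iota_j=\iota_j+|u_j-u_j^0|$.

### E.1 The XOR drift

**Lemma E.1.** *For $t<\hat t$ there is a matrix $S(t)$, common to all rows, such that*
$$\dot u_j=\epsilon_jSu_j+\dot A\,(f_j+f_j')+\widetilde O(d^{-3/2}),\qquad\|S-\dot AJ\|_*=\widetilde O(\omega\dot A),\qquad|Su_j|\le C\dot A\,\bar\iota_j.$$
*The remainders satisfy $f_j\perp e_p$, $|f_j|\le C\bar\iota_j^2$, $|f_j'|\le d^{-1/2}$ and $\langle|f_j'|\rangle=\widetilde O(d^{-6/5})$.*

*Proof.* It suffices to work at the current SGD iterate, since the differences allowed by Lemma B.3 fit within the stated errors. By (7), (S5) and Lemma B.1, typically
$$|F(H)|\le|F^0(H)|+\langle|(u_j-u_j^0)\cdot H|\rangle=\widetilde O(d^{-1/2}).$$
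Since $F(h)=\sigma^2F(H)$, replacing $a_y$ by $y/2$ costs $\widetilde O(d^{-3/2})$.

It remains to expand $\frac{\lambda'}2\mathbb E[z_1z_2H\mathbf 1_{u\cdot H>0}]$ for a row $u=u_j$. The projections of $u$ on $e_p,\mu_1,\mu_2$ are $\widetilde O(d^{-1/2})$, and $r:=|\Pi u|=1+\widetilde O(d^{-1/2})$.

*Dependence on the signs.* Softmax pooling commutes with a common translation of the tokens. Hence
$$H(z)=\nu\Pi g+\widetilde H(z),\qquad\widetilde H(z)=H_0+z_1H_1+z_2H_2+z_1z_2H_{12}.$$
The four coefficients depend only on the centered perpendicular noises and the noises along $e_p$. They are therefore independent of $\Pi g$.

Let $h_D$ be the pool of the distractors alone, and let $\sigma^2\theta_i(z)$ be the attention weight of token $i$. Then
$$H(z)=h_D/\sigma^2+\sum_{i=1}^2\theta_i(z)\,(z_i\mu_i+n_i),\qquad n_i=p+\Pi\xi_i-h_D.$$
Typically $|n_i|=\widetilde O(1)$ and $u\cdot n_i=\widetilde O(d^{-1/2})$, since $h_D$ is a convex combination of distractors.

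The normalizer $Z$ of Lemma B.1 varies with $z$ by $O(s\omega/d)$. Thus $\theta_i(z)=\theta_i^\circ(z_i)(1+O(s\omega/d))$, where $\theta_i^\circ=s(1+O(\omega))$ depends on $z$ only through $z_i$. Reading off the coefficients gives, for $i=1,2$,
$$H_i=s\mu_i+\widetilde O(s\omega),\qquad u\cdot H_i=s\,u\cdot\mu_i+\widetilde O(s\omega d^{-1/2}),\tag{17}$$
$$H_{12}=\widetilde O(s^2\omega/d),\qquad u\cdot H_{12}=\widetilde O(s^2\omega d^{-3/2}).$$
Lemma B.1 gives $u\cdot H_0=u\cdot\Pi q+\widetilde O(d^{-1/2})$, and $v\cdot H_0=\widetilde O(1)$ for each fixed unit vector $v$.

*Averaging.* Integrating over $\Pi g$ turns $H\mathbf 1_{u\cdot H>0}$ into
$$\widetilde H\,\Phi\Big(\frac{u\cdot\widetilde H}{\nu r}\Big)+\nu\,\frac{\Pi u}r\,\varphi\Big(\frac{u\cdot\widetilde H}{\nu r}\Big).$$
Deleting $H_{12}$ changes each fixed projection of this vector by $\widetilde O(sK\omega/d)$.

For $i=0,1,2$, put $\beta_i=u\cdot H_i/(\nu r)$. Then
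$$|\beta_1|,|\beta_2|\le CK\bar\iota_j,\qquad\beta:=|\beta_0|+|\beta_1|+|\beta_2|=\widetilde O(\bar\beta_j),\qquad\bar\beta_j:=|u_j\cdot\Pi q|/\nu+\zeta.$$
Writing sign differences as integrals of derivatives gives, with argument $\beta_0+z_1\beta_1+z_2\beta_2$,
$$\mathbb E_zz_i\Phi=\beta_i(\varphi(0)+O(\beta^2)),\qquad\mathbb E_zz_1z_2\Phi=O(\beta|\beta_1\beta_2|),\qquad\mathbb E_zz_1z_2\varphi=O(|\beta_1\beta_2|).$$
The expectation we are expanding is therefore
$$\frac{Su}r+\Pi u\cdot O(\dot A\bar\iota_j^2)+\dot A\,\widetilde O\Big(\frac\omega d+\frac{\bar\beta_j^2}{\sqrt d}+\frac{\bar\beta_j}{\nu d}\Big),\qquad S:=\frac{\lambda'\varphi(0)}{2\nu}\mathbb E[H_1H_2^\top+H_2H_1^\top].\tag{18}$$

*The remainders.* By (17), $\|S-\dot AJ\|_*=\widetilde O(\omega\dot A)$ and $Su=\dot AJu+\widetilde O(\dot A\omega d^{-1/2})$. Hence
$$(1/r-1)Su=\dot A(1/r-1)Ju+\widetilde O(\dot A\omega/d).$$
Assign the term $(1/r-1)Ju$ and the multiple of $\Pi u$ to $f_j$, and the rest to $f_j'$.

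Since $\bar\beta_j\ge\zeta$, the last error in (18) is at most the preceding one. We have $\bar\beta_j^2\le Cd^{-3/10}$ for every row. By (6) and (S5), $\langle\bar\beta_j^2\rangle=\widetilde O(\zeta^2)=\widetilde O(d^{-9/10})$. These estimates give both bounds on $f_j'$. ∎

### E.2 Proof of Theorem 4.1

**The stopping time.** Lemma E.1 gives $|\dot u_j|\le C\dot A\bar\iota_j+\widetilde O(d^{-3/2})$. Since $A\le1$, Gronwall's inequality gives $\bar\iota_j\le C\iota_j\le C\sqrt{L/d}$. This excludes (S5). By Proposition D.1,
$$A(\hat t)=1,\qquad\hat t\le t_*+C_2\log\ell,\qquad K:=K(\hat t)\ge cP^2\gg\sqrt L.$$
Let $\tau$ be the last iteration not after $\hat t$. Undoing the rescaling of time gives the bound on $\tau$ in the theorem.

**The trained rows.** Let $N_\pm$ be the value at $\hat t$ of the solution of $\dot N=\pm SN$, $N(0)=I$. By Duhamel's formula, the propagator of this equation from $t$ to $\hat t$ differs from $e^{\pm(1-A(t))J}$ by $\widetilde O(\omega)$ in nuclear norm. That exponential preserves $e_p^\perp$.

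Variation of constants, (5) and Lemma B.3 now show that the rows at iteration $\tau$ satisfy
$$u_j=N_{\epsilon_j}u_j^0+E_j,\qquad\langle|E_j|\rangle\le C/d,\qquad\langle|e_p\cdot E_j|\rangle=\widetilde O(d^{-6/5}).\tag{19}$$

**A fresh example.** Condition on training, draw an XOR example, and put $\hat h=H/\nu$. By homogeneity, the prediction is the sign of $F(\hat h)$. We have
$$M/\nu=\widetilde O(1/\nu)\,e_p+K(z_1\mu_1+z_2\mu_2)+o(1).$$
By Lemma B.1 and $K\gg\sqrt L$, typically $|\hat h|=(1+o(1))\sqrt d$. Moreover, for each fixed $w$, typically
$$z_i\mu_i\cdot\hat h\ge K/2,\qquad|w\cdot\hat h|\le CK|w|+\widetilde O(1/\nu)\,|w\cdot e_p|.\tag{20}$$
Put $v_\pm=N_\pm^\top\hat h$. Since $1/\nu\le2d^{1/20}$, (19) and (20) give
$$F(\hat h)=\langle\epsilon_j[u_j^0\cdot v_{\epsilon_j}]_+\rangle+O(K/d).\tag{21}$$
The matrices $N_\pm-e^{\pm J}$ and $N_\pm N_\pm^\top-e^{\pm2J}$ have nuclear norm $\widetilde O(\omega)$. Applying (20) to their singular vectors gives
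$$|v_\pm-\hat h|\le CK,\qquad|v_+|^2-|v_-|^2=4\sinh(2)(\mu_1\cdot\hat h)(\mu_2\cdot\hat h)+\widetilde O(\omega\Lambda).$$
The last error is $o(1)$, and $|v_\pm|\le2\sqrt d$. Hence
$$y(|v_+|-|v_-|)\ge cK^2/\sqrt d.\tag{22}$$

**Removing the dependence on initialization.** Lemma A.1 needs a center independent of the initial rows, whereas $\hat h$ depends on them through $q$. For $a\in\omega\mathbb Z\cap[-L^2,L^2]$, let $\hat h_a$ be the normalized pool of the same test example at the query $ae_p$. Each $\hat h_a$ is independent of the initialization.

Apply Lemma A.1 to every center $\hat h_a$ of norm at most $2\sqrt d$, with every integer radius $1\le R\le\sqrt d$. By Fubini's theorem and Markov's inequality, for a typical initialization all these conclusions hold outside a set of test examples of probability $d^{-11}$.

Choose the grid point $a$ nearest to $q_p$. The query $ae_p$ is regular and lies within $O(\omega)$ of $q$. By the last claim of Lemma B.1, typically $|\hat h-\hat h_a|=\widetilde O(\omega/\nu)\le1$. So $v_\pm$ lie within $CK\le\widetilde O(1/\nu)\ll\sqrt d$ of $\hat h_a$.

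Lemma A.1, (21) and (22) now give
$$yF(\hat h)\ge\frac{cK^2}d-\frac{CK}d-\frac{CK}{\sqrt m}.$$
The right side is positive, because $K\to\infty$ and $K\sqrt m/d\ge cP^{1/4}\to\infty$. Choosing $D$ large in the definition of a typical event makes both the training failure probability and the test error at most $d^{-10}$. ∎
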